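# The size of stability criteria that decide static output feedback at a bounded moment relaxation order

Claude

*Autonomous unpublished manuscript*

***Abstract*— Henrion and Lasserre treat static output feedback by applying moment relaxations to the Hermite matrix of the closed-loop characteristic polynomial. We consider every criterion for Hurwitz stability that is a polynomial matrix inequality in the coefficients alone, and we ask when it decides stabilizability at a relaxation order bounded in terms of the plant order $n$ and the number $g$ of gains. For $n\ge 4g+4$ the matrix must have size at least $2^{g-O(g/\log g)}$, whatever its degree and however large the bound on the order. Size $6(n+1)(g+1)2^g$ is sufficient. Hence a size polynomial in $n$ is possible exactly when $g=O(\log n)$. If $g\ge5$, $n\ge4g$ and the size is at most $2^{g/2}-1$, a single unstabilizable plant escapes detection at all orders. With $n$ auxiliary variables, size $2n$ is sufficient.**

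***Index Terms*— Polynomial matrix inequality, moment relaxation, static output feedback, lower bounds**

## I. INTRODUCTION

In [6], Henrion and Lasserre introduced a hierarchy of linear matrix inequality (LMI) relaxations for *polynomial matrix inequality* (PMI) problems and applied it to *static output feedback* (SOF). They express stability through the Hermite matrix of the closed-loop characteristic polynomial, so that the gains are the only unknowns. Their SOF examples are solved at relaxation order three or less.

One would like a guarantee behind this observation: an order, depending only on the dimensions of the plant, at which the relaxation decides stabilizability. If the Hermite matrix has no such order, one may hope to repair it by adding valid inequalities or by choosing another stability criterion. Two lines of earlier work bear on this question without answering it.

- *Complexity bounds.* SOF is NP-hard, with bounds on the gains [1] and without them [10]. Unconditional lower bounds are known for sum-of-squares proofs [5] and for semidefinite relaxations of combinatorial problems [9]. Such results limit the total size of a relaxation. They leave room for a small criterion used at a very high order.
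- *Degree bounds for a given description.* The degrees of positivity certificates can blow up as the positivity margin vanishes [15], [16], and upper bounds in terms of the margin are known for PMIs [7]. Closest to our work, Jacobi and Prestel [8] studied which products of given scalar constraints are needed to represent positive polynomials on a compact set. In these results the description is fixed, or is built from fixed generators.

Our contribution is a lower bound that holds for *all* descriptions of the Hurwitz region, together with a nearly matching construction. We work in continuous time. A criterion is a PMI in the coefficients of the characteristic polynomial, the same for all plants of order $n$, and its degree is unrestricted.

- A criterion that decides SOF with $g$ gains at a bounded order has size at least $2^{g-O(g/\log g)}$, provided $n\ge4g+4$ (Theorem 3.3). Single-input plants already force this, and a norm constraint on the gains does not help.
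- If $g\ge5$, $n\ge4g$ and the size is at most $2^{g/2}-1$, one plant defeats every order (Theorem 3.2).
- Size $6(n+1)(g+1)2^g$ is sufficient (Theorem 4.1), so the base 2 is optimal. The proof gives no explicit bound on the order.

The lower bounds use the classical fact that leading terms of different parities cannot cancel in a weighted sum of squares [11], [12], [13]. The new step is a reduction. Near a polynomial with many imaginary roots, an arbitrary criterion of size $N$ behaves like a list of $N$ products of the real parts of these roots. A plant can then be designed against that list. The upper bound uses the Bröcker–Prestel local-global principle, as does [8].

Section II defines the relaxations and examines the Hermite matrix with one and two gains. Section III proves the lower bounds. Section IV proves the upper bound and shows that auxiliary variables remove the exponential cost.

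## II. LMI RELAXATIONS OF STABILITY CRITERIA

### A. Problem statement

A plant of order $n$ is a triple $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$. Its *gains* are the $mp$ entries $\kappa$ of a feedback matrix $K$, and
$$q(s,\kappa)=\det(sI-A-BKC).$$
The plant is *stabilizable* if $q(\cdot,\kappa)$ is Hurwitz for some real $\kappa$. Every family of monic polynomials of degree $n$ that is affine in $\kappa$ arises from a single-input plant in controller canonical form.

A *criterion of size $N$* is a symmetric $N\times N$ matrix $G(q)$, polynomial in the coefficients of a real monic polynomial $q$ of degree $n$, such that $G(q)\succ0$ if and only if $q$ is Hurwitz. The Hermite matrix is a criterion of size $n$. So is the diagonal matrix of the Hurwitz determinants $\Delta_1,\dots,\Delta_n$ [4].

Given a plant, write $G(\kappa)=G(q(\cdot,\kappa))$ and $d=\lceil\frac12\deg G(\kappa)\rceil$. Following [6], replace the strict inequality by $G(\kappa)\succeq\lambda I$ with $\lambda>0$. The relaxation of order $k\ge d$ asks for a linear functional $L$ on polynomials of degree at most $2k$ such that
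$$
\mathbb Q_k(\lambda):\qquad
\begin{array}{ll}
L(1)=1,&\\
L(u^2)\ge0,&\deg u\le k,\\
L\big(V^T(G-\lambda I)V\big)\ge0,\quad&\deg V\le k-d.
\end{array}\tag{1}
$$
Here $u$ ranges over polynomials and $V$ over polynomial vectors. The last two lines say that the moment and localizing matrices are positive semidefinite. Adding the *ball constraint* of radius $\rho$ means also requiring $L((\rho^2-\|\kappa\|^2)u^2)\ge0$ for $\deg u\le k-1$.

If the plant is stabilizable, then $\mathbb Q_k(\lambda)$ is feasible for small $\lambda$. No fixed $\lambda$ serves for all plants, because $G$ is singular on the boundary of the Hurwitz region. We therefore say that order $k$ *rejects* a plant if $\mathbb Q_k(\lambda)$ is infeasible for every $\lambda>0$.

A criterion is *conclusive for $g$ gains* if some order $k$ rejects all unstabilizable plants of order $n$ with at most $g$ gains. Let $N^\star(n,g)$ be the least size of such a criterion.

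### B. Anisotropic matrices

Let $\mathcal R$ be the quotient of $\mathbb R[\kappa]$ by a prime ideal, possibly zero. Let $\mathcal R_k$ be the image of the polynomials of degree at most $k$. Call a symmetric matrix $P$ over $\mathcal R$ *$k$-anisotropic* if a relation
$$\sum_i V_i^TPV_i=0,$$
with finitely many vectors $V_i$ having entries in $\mathcal R_k$, forces every $V_i$ to vanish. For a diagonal matrix, this property is unaffected by repeating entries or multiplying them by positive constants.

*Lemma 2.1:* (a) Among matrices whose entries have bounded degree, being $k$-anisotropic is an open condition.

(b) If $\operatorname{diag}(1,G)$ is $k$-anisotropic over $\mathcal R$, then $\mathbb Q_k(\lambda)$ is feasible for some $\lambda>0$. If $\operatorname{diag}(1,\rho^2-\|\kappa\|^2,G)$ is $k$-anisotropic, the same holds with the ball constraint.

*Proof:* As $L$ ranges over the linear functionals on $\mathcal R$, the maps $V\mapsto L(V^TPV)$ form a linear space of quadratic forms on the vectors with entries in $\mathcal R_k$. By separation, this space contains a positive definite form if and only if no nonzero tensor $\sum_iV_i\otimes V_i$ annihilates it. The latter condition is $k$-anisotropy.

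For fixed $L$, positive definiteness survives a small perturbation of $P$, which gives (a). For (b), normalize $L(1)=1$. In finite dimension, positive definiteness gives $L(V^TGV)\ge\lambda L(V^TV)$ for some $\lambda>0$. Now compose $L$ with the quotient map. ■

The next lemma is the classical leading-term argument.

*Lemma 2.2:* Let $F$ be a formally real field, and let $h_a=c_ax^{\beta_a}$ be finitely many Laurent monomials with $c_a\in F\setminus\{0\}$. Group them by the class of $\beta_a$ modulo 2. Suppose that for each group there is an ordering of $F$ in which its coefficients $c_a$ all have the same sign. If $\sum_a\sigma_ah_a=0$ with sums of squares $\sigma_a$ in $F(x)$, then all these squares vanish.

*Proof:* Clear denominators, and suppose that some square is nonzero. The lexicographic leading term of a nonzero $\sigma_a$ has an even exponent, and its coefficient is a nonzero sum of squares in $F$. Hence the products $\sigma_ah_a$ with the largest leading exponent belong to one group. Their leading coefficients have the same sign in some ordering, so they cannot cancel. ■

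### C. First example: one gain

*Proposition 2.3:* The Hermite matrix $H$ is conclusive for one gain, with $k=n$.

*Proof:* Here $\deg H(\kappa)\le2$. Suppose that the plant is unstabilizable and that $L$ is feasible for $\mathbb Q_n(\lambda)$. The moment matrix is a positive semidefinite Hankel matrix. So $L$ is a positive combination of evaluations at no more than $n+1$ nodes in $\mathbb R\cup\{\infty\}$, where evaluation at $\infty$ takes the coefficient of $\kappa^{2n}$ [14]. Accordingly, let $H(\infty)$ be the coefficient of $\kappa^2$ in $H$. For $\deg V\le n-1$, let $V(\infty)$ be the coefficient of $\kappa^{n-1}$.

If there are at most $n$ nodes, interpolation isolates a finite node. Then $H\succeq\lambda I$ at that node, a contradiction.

If there are $n+1$ nodes $\kappa_j$, then $L(V^THV)\ge\lambda L(V^TV)>0$ for all $V\ne0$ of degree at most $n-1$. No $H(\kappa_j)$ is positive definite, so we can choose $u_j\ne0$ with $u_j^TH(\kappa_j)u_j\le0$. The conditions $V(\kappa_j)\in\mathbb Ru_j$ are $(n+1)(n-1)$ linear equations in $n^2$ unknowns. A nonzero solution has $L(V^THV)\le0$, again a contradiction. ■

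### D. Second example: two gains

The polynomial $q=s^3+\kappa_1s^2+\kappa_2s-1$ has a positive root for every $\kappa$. Up to a constant congruence, its Hermite matrix is
$$H=\begin{bmatrix}-\kappa_2&0&-1\\0&\kappa_1\kappa_2+1&0\\-1&0&\kappa_1\end{bmatrix}.$$
The elements $x_1=-\kappa_2$ and $x_2=\kappa_1\kappa_2+1$ generate $\mathbb R(\kappa)$. Over this field, $\operatorname{diag}(1,H)$ is congruent to $\operatorname{diag}(1,x_1,x_2,-x_2/x_1)$. The four exponents are distinct modulo 2. By Lemmas 2.1 and 2.2, no order rejects this plant.

The extra inequality $q(0)>0$ would repair this example. We show next that no short list of extra inequalities repairs all of them.

## III. LOWER BOUNDS FOR STATIC OUTPUT FEEDBACK

Throughout this section $G$ is a criterion of size $N$. The only property we use is that $G(q)\succ0$ for Hurwitz $q$.

### A. Reduction to products of bilinear inequalities

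*1) Exponents of the criterion:* Let $n\ge4\nu$. Fix weights $w_1,\dots,w_\nu$ that are linearly independent over $\mathbb Q$ and satisfy $|w_j-1|<1/\nu$. For $t,\omega\in\mathbb R^\nu$ and $r$ monic of degree $n-2\nu$, put
$$\Phi(t,\omega,r)=r(s)\prod_{j=1}^\nu\big((s+t_j)^2+\omega_j^2\big).$$
Let $\mu_0=1$, and let $\mu_1,\dots,\mu_N$ be the leading principal minors of $G$. Expand
$$\mu_a(\Phi(t,\omega,r))=\sum_{e\in\mathbb N^\nu}c_{a,e}(\omega,r)\,t^e.\tag{2}$$
This polynomial is positive when all $t_j>0$ and $r$ is Hurwitz. Let $e_a$ be the unique exponent that minimizes $w\cdot e$ subject to $c_{a,e}\not\equiv0$.

Now fix distinct positive $\omega_1,\dots,\omega_\nu$ and a Hurwitz $r$ such that all the numbers $c_a=c_{a,e_a}(\omega,r)$ are nonzero. Taking $t_j=\varepsilon^{w_j}$ with $\varepsilon\to0$ shows that $c_a>0$. Define
$$E=\{0\}\cup\{e_{a-1}+e_a \bmod 2:\ 1\le a\le N\}\subset\mathbb F_2^\nu,\qquad|E|\le N+1.\tag{3}$$
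When elements of $E$ are used as exponents, we read them as vectors in $\{0,1\}^\nu$.

*2) The plant:* Consider polynomials
$$f_j(x)=\ell_{j0}(x)+\ell_{j1}(x)\ell_{j2}(x),\qquad j=1,\dots,\nu,\tag{4}$$
with real affine $\ell_{j0},\ell_{j1},\ell_{j2}$. Choose numbers $0<\theta_j<w_j/2$. Put $q^0=\Phi(0,\omega,r)$ and $\chi_j=(q^0)'(\mathrm i\omega_j)\ne0$. For $\varepsilon>0$ let
$$a_j=\varepsilon^{w_j}\ell_{j0}+\mathrm i\,\varepsilon^{w_j-\theta_j}\ell_{j1},\qquad b_j=1+\mathrm i\,\varepsilon^{\theta_j}\ell_{j2}.$$
By Hermite interpolation at the points $\pm\mathrm i\omega_j$, there is a unique real polynomial $q_\varepsilon(s,x)$ such that $q_\varepsilon-q^0$ has degree less than $4\nu$ in $s$ and
$$q_\varepsilon(\mathrm i\omega_j,x)=\chi_ja_j,\qquad\partial_sq_\varepsilon(\mathrm i\omega_j,x)=\chi_jb_j,\qquad j=1,\dots,\nu.\tag{5}$$
It is monic of degree $n$ and affine in $x$, so it comes from a single-input plant. Moreover $q_\varepsilon\to q^0$ as $\varepsilon\to0$.

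*Lemma 3.1:* (a) If $q_\varepsilon(\cdot,x)$ is Hurwitz, then $f_j(x)>0$ for all $j$.

(b) For every $k$ there is an integer $\bar k$, independent of the $f_j$, with the following property. Assume that

- $\mathcal R$ is a quotient of $\mathbb R[x]$ by a prime ideal containing no $f_j$,
- $\operatorname{diag}(f^e)_{e\in E}$ is $\bar k$-anisotropic over $\mathcal R$, and
- $h_\varepsilon$ is a quadratic polynomial that tends to $1$ as $\varepsilon\to0$.

Then $\operatorname{diag}(1,h_\varepsilon,G(q_\varepsilon))$ is $k$-anisotropic over $\mathcal R$ for all small $\varepsilon>0$.

*Proof:* (a) A Hurwitz polynomial $q$ with roots $z_l$ has increasing phase along the imaginary axis:
$$\operatorname{Re}\frac{q'(\mathrm i\omega)}{q(\mathrm i\omega)}=\sum_l\operatorname{Re}\frac1{\mathrm i\omega-z_l}>0.$$
By (5) this gives $\operatorname{Re}(a_j\bar b_j)>0$, and $\operatorname{Re}(a_j\bar b_j)=\varepsilon^{w_j}f_j(x)$.

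(b) Fix $x$ and let $\varepsilon\to0$. The root of $q_\varepsilon$ near the simple root $\mathrm i\omega_j$ of $q^0$ is
$$\mathrm i\omega_j-a_j/b_j+O(|a_j|^2).$$
We have $b_j\to1$, and $|a_j|^2=o(\varepsilon^{w_j})$ because $2\theta_j<w_j$. Hence $q_\varepsilon=\Phi(t,\tilde\omega,\tilde r)$, where $(\tilde\omega,\tilde r)\to(\omega,r)$ and
$$t_j=\varepsilon^{w_j}\big(f_j(x)+o(1)\big).$$
Substitution in (2) yields
$$\varepsilon^{-w\cdot e_a}\mu_a(q_\varepsilon)\longrightarrow c_af^{e_a}.\tag{6}$$
These polynomials in $x$ have bounded degree, so the pointwise convergence in (6) is also coefficientwise.

Put $\gamma_a=\mu_{a-1}\mu_a$ and $\pi=\mu_1\cdots\mu_N$. Symmetric Gaussian elimination gives
$$G=\sum_{a=1}^N\frac{\mu_a}{\mu_{a-1}}U_aU_a^T,$$
where the $U_a$ are the columns of a unit triangular matrix and each $\mu_aU_a$ is polynomial. Thus the vectors $v_a=\pi U_a/\mu_{a-1}$ are polynomial, and
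$$\pi^2G=\sum_{a=1}^N\gamma_av_av_a^T.\tag{7}$$
Let
$$k'=k+\max(\deg\pi,\deg v_1,\dots,\deg v_N),\qquad\bar k=k'+\max_a\|e_{a-1}+e_a\|_1.$$

Each $f^{e_{a-1}+e_a}$ is the product of some $f^e$, $e\in E$, with the square of a nonzero element of $\mathcal R_{\bar k-k'}$. Since $0\in E$, the diagonal matrix with entries $1$, $1$ and $f^{e_{a-1}+e_a}$ is $k'$-anisotropic. By (6) and Lemma 2.1(a), so is
$$\operatorname{diag}\big(1,h_\varepsilon,\gamma_1(q_\varepsilon),\dots,\gamma_N(q_\varepsilon)\big)\tag{8}$$
for small $\varepsilon$. In particular, no $\mu_a(q_\varepsilon)$ is zero in $\mathcal R$.

Consider a relation $\sum_i(u_i^2+h_\varepsilon\tilde u_i^2+V_i^TG(q_\varepsilon)V_i)=0$ with entries in $\mathcal R_k$. Multiplying by $\pi^2$ and using (7) turns it into a relation for (8). Hence $\pi u_i=\pi\tilde u_i=0$ and $v_a^TV_i=0$ for all $a$ and $i$. The ring $\mathcal R$ is a domain, and the $v_a$ form a triangular matrix with nonzero diagonal. So all $u_i$, $\tilde u_i$ and $V_i$ vanish. ■

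The set $E$ is fixed before the $f_j$ are chosen. It remains to choose an infeasible system $f_j>0$ whose products $f^e$, $e\in E$, form an anisotropic matrix.

### B. One plant for all orders

*Theorem 3.2:* Let $g\ge5$ and $n\ge4g$, and let $G$ be a criterion of size $N\le2^{g/2}-1$. There is an unstabilizable single-input plant of order $n$ with $g$ gains that no order rejects, even with a ball constraint of arbitrary radius $\rho>0$.

*Proof:* Take $\nu=g$. A sum of two elements of $E$ has odd weight only if one summand has even weight and the other has odd weight. So there are at most $(N+1)^2/4\le2^{g-2}$ such sums. There are $2^{g-1}-g>2^{g-2}$ subsets of $\{1,\dots,g\}$ whose size is odd and at least three. Choose such a subset $S$ whose indicator vector is not in $E+E$.

Arrange $S$ in a cycle, and write $j'$ for the successor of $j$. Put
$$f_j=\pm x_jx_{j'}\quad(j\in S),\qquad f_j=x_j\quad(j\notin S),$$
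with exactly one minus sign. The product of the $f_j$ over $S$ is minus a square. By Lemma 3.1(a), every $q_\varepsilon$ is unstabilizable.

Two monomials $f^e$ and $f^{\tilde e}$ have congruent exponents modulo 2 only if $e+\tilde e$ is zero or the indicator of $S$. Thus the monomials indexed by $E$ have distinct parities. By Lemma 2.2, $\operatorname{diag}(f^e)_{e\in E}$ is $\bar k$-anisotropic over $\mathbb R[x]$ for every $\bar k$.

We now choose the $\theta_j$ so that $\varepsilon$ only rescales the gains. Since the cycle is odd, the equations $\varphi_j+\varphi_{j'}=w_j$, $j\in S$, have a unique solution. Each $\varphi_j$ is half an alternating sum of weights, so $|\varphi_j-\frac12|<\frac12$. The $\varphi_j$ are distinct, because the weights are independent over $\mathbb Q$.

For $j\in S$, let $\ell_{j2}$ be whichever of $x_j,x_{j'}$ has the smaller value of $\varphi$, and let $\theta_j$ be that value. Let $\ell_{j1}$ be the other variable, carrying the sign of $f_j$, and let $\ell_{j0}=0$. For $j\notin S$, take $\ell_{j0}=x_j$, $\ell_{j1}=\ell_{j2}=0$ and $\varphi_j=w_j$. Then (5) gives
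$$q_\varepsilon(s,x)=q_1(s,\kappa),\qquad\kappa_j=\varepsilon^{\varphi_j}x_j.$$

The required plant is $q_1$. Given $k$ and $\rho$, apply Lemma 3.1(b) with $h_\varepsilon=1-\|\kappa\|^2/\rho^2$. Anisotropy is invariant under invertible linear changes of variables, so Lemma 2.1(b) completes the proof. ■

### C. The optimal exponent

The square root in Theorem 3.2 appears because two exponents can detect a cycle. We now replace the cycle by a space of $D$ relations, which takes $D+1$ exponents to detect.

*Theorem 3.3:* Let $n\ge4g+4$, and let $D\ge1$ be an integer with $D2^{D-1}\le g$. Suppose that the size of $G$ satisfies
$$\log_2N<\frac D{D+1}\big(g-D2^{D-1}\big).\tag{9}$$
Then for every $k$ there is an unstabilizable single-input plant of order $n$, with at most $g$ gains, that order $k$ does not reject, even with the unit ball constraint. In particular,
$$\log_2N^\star(n,g)\ge\frac{g-1}2\qquad\text{and}\qquad\log_2N^\star(n,g)\ge g-O\Big(\frac g{\log g}\Big).$$

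*Proof:* The last two bounds follow from the first assertion with $D=1$ and $D=\lfloor\frac12\log_2g\rfloor$. To prove that assertion, take
$$\nu=g+1,\qquad J=g-D2^{D-1}+D.$$
Let $E'\subset\mathbb F_2^J$ be the projection of $E$ on the first $J$ coordinates.

*Step 1: choice of a subspace.* There are $2^{D(J-D)}$ binary matrices $T=[\,I_D\ \ T'\,]$ of size $D\times J$, and their row spaces are distinct. A set of $D+1$ affinely independent points spans a coset of exactly one subspace. By (9),
$$\binom{|E'|}{D+1}\le N^{D+1}<2^{D(J-D)}.$$
We can therefore choose $T$, with row space $\mathcal T$, such that
$$E'\cap W\ \text{ does not affinely span }W,\quad\text{for every coset }W\text{ of }\mathcal T.\tag{10}$$

*Step 2: an infeasible system.* Partition $\{1,\dots,J\}$ into classes of indices at which $T$ has equal columns. Call the smallest index of a class its *leader*. The indices $1,\dots,D$ are leaders. Let $j^+$ be the next larger index in the class of $j$, and put $x_{j^+}=1$ if there is none. For $0\le\eta<1$ define
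$$f_j=x_{j^+}\,(x_j-\eta x_{j^+}),\qquad j=1,\dots,J.\tag{11}$$
For $i=1,\dots,D$, let $z_i$ be the product of the $x_j$ over the leaders $j$ with $T_{ij}=1$. It has at most $2^{D-1}$ factors. One of them is $x_i$, and the others have indices larger than $D$.

Compute the $z_i$ by successive multiplications. For each multiplication $x_{l'}x_{l''}$, introduce a new variable $x_l$ to hold the result, together with the polynomial
$$f_l=\delta+x_l-x_{l'}x_{l''},\tag{12}$$
where $0<\delta<1$. Let $\hat z_i$ be the variable that holds $z_i$, and put
$$f_\nu=\delta-1-\hat z_1-\dots-\hat z_D.\tag{13}$$
There are at most $J+D(2^{D-1}-1)=g$ variables. Set any unused $f_l$ equal to $1$. All these polynomials have the form (4).

For each $\eta>0$, the system $f_1>0,\dots,f_\nu>0$ is infeasible when $\delta$ is small enough. Indeed, (11) forces $x_j>\eta^J$ for $j\le J$. By (12), positive lower bounds $b'$ and $b''$ for $x_{l'}$ and $x_{l''}$ give the lower bound $b'b''-\delta$ for $x_l$. For small $\delta$ all these bounds are positive. Then $f_\nu<0$.

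*Step 3: anisotropy at $\eta=0$.* Let $F=\mathbb R(\zeta_1,\dots,\zeta_{D-1})$ and $\zeta_D=-1-\zeta_1-\dots-\zeta_{D-1}$. Write $\bar x=(x_{D+1},\dots,x_J)$. Map $\mathbb R[x]$ to $F(\bar x)$ as follows:

- the variables $\bar x$ are unchanged;
- for $i\le D$, the image of $x_i$ is determined by $z_i=\zeta_i$;
- each new variable is sent to the product that it holds.

Let $\mathcal R$ be the image. It does not depend on $\eta$ or $\delta$. In $\mathcal R$, the polynomials (12) and (13) equal the positive constant $\delta$. So only the products $f^e$ with $e\in E'$ matter.

Let $\eta=0$. Then $f^e=\zeta^{\alpha(e)}\bar x^{\beta(e)}$ in $\mathcal R$, with $\alpha$ and $\beta$ linear in $e$. The monomial changes of variables from $(f_1,\dots,f_J)$ to $(x_1,\dots,x_J)$, and from there to $(z,\bar x)$, have unit triangular exponent matrices. Thus $(\alpha,\beta)$ is invertible modulo 2.

The product of the $f_j$ over a class is the leader's variable times the square of a monomial. Hence, modulo 2, the $i$th row of $T$ has $\beta=0$, and its $\alpha$ is the $i$th unit vector. It follows that the kernel of $\beta$ modulo 2 is $\mathcal T$, and that $\alpha$ maps each coset of $\mathcal T$ bijectively onto $\mathbb F_2^D$.

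The groups in Lemma 2.2 are therefore the sets $E'\cap W$. By (10), for each coset $W$ there is a nonzero $\sigma\in\mathbb F_2^D$ such that $\sigma\cdot\alpha(e)$ is constant modulo 2 on $E'\cap W$. Since $\sigma\ne0$, the conditions $(-1)^{\sigma_i}\zeta_i>0$ define a nonempty open subset of the hyperplane $\sum_i\zeta_i=-1$. They consequently hold in some ordering of $F$. In that ordering, the coefficients $\zeta^{\alpha(e)}$ with $e\in E'\cap W$ all have the same sign. By Lemma 2.2, $\operatorname{diag}(f^e)_{e\in E'}$ is $\bar k$-anisotropic over $\mathcal R$ for every $\bar k$.

*Step 4: choice of the parameters.* Given $k$, take $\bar k$ from Lemma 3.1. By Lemma 2.1(a), choose $\eta>0$ so small that $\operatorname{diag}(f^e)_{e\in E'}$ remains $\bar k$-anisotropic and $f_1,\dots,f_J$ remain nonzero in $\mathcal R$. Then choose $\delta$ as in Step 2.

Finally take $\theta_j=w_j/3$, use $\kappa=\varepsilon x$ as the gains, and put $h_\varepsilon=1-\varepsilon^2\|x\|^2$. By Lemma 3.1(a) the plant $q_\varepsilon$ is unstabilizable. For small $\varepsilon$, Lemmas 3.1(b) and 2.1(b) show that order $k$ does not reject it, even with the unit ball constraint. ■

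*Remark 3.4:* The failure at a given order is not caused by marginal stability. By Lemma 2.1(a), for each $k$ the plants of both theorems may be shifted from $A$ to $A+\tau I$ with a small $\tau>0$. Every gain then leaves a pole with real part at least $\tau$, and $\mathbb Q_k(\lambda)$ is still feasible for some $\lambda>0$.

*Remark 3.5:* Both theorems also cover criteria that are polynomial in the entries of $A+BKC$, since our closed-loop matrices are companion matrices. They are consistent with the convergence theorem of [6]. With a ball constraint and a fixed $\lambda>0$, some relaxation is infeasible. For the plant of Theorem 3.2, the first such order tends to infinity as $\lambda\to0$.

## IV. UPPER BOUNDS

### A. Products of Hurwitz determinants

We need three results from real algebra. A diagonal form $\langle h_1,\dots,h_M\rangle$ with nonzero entries in a field is *weakly isotropic* if $\sum_a\sigma_ah_a=0$ for sums of squares $\sigma_a$ in which some square is nonzero.

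Given a valuation with value group $\Gamma$, group the entries by their values modulo $2\Gamma$. Within a group, divide by one entry and by suitable squares to obtain units. Their residues make up a *residue form*. A valuation is *real* if its residue field is formally real.

- *Semiorderings* [13, Ch. 5]. Suppose that a quadratic module of a commutative $\mathbb R$-algebra does not contain $-1$. Then, for some prime ideal, its image in the residue field $F$ lies in a set $S$ with $1\in S$, $S+S\subset S$, $F^2S\subset S$ and $S\cap-S=\{0\}$.
- *Bröcker–Prestel principle* [3], [12]. Suppose that a form over a formally real field is not weakly isotropic. Then it is definite in some ordering, or there is a real valuation for which it has at least two residue forms and none is weakly isotropic.
- *Baer–Krull theorem* [2, Ch. 10]. Every ordering of the residue field lifts to an ordering in which each unit has the sign of its residue. Multiplying the signs in a lift by any character of $\Gamma/2\Gamma$ gives another lift.

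*Theorem 4.1:* For all $n,g\ge1$,
$$N^\star(n,g)\le\min\big\{6(n+1)(g+1)2^g,\ 2^n\big\}.$$

*Proof:* Call a list $E$ of $M$ vectors in $\mathbb F_2^n$ *balanced* if, for $0\le c\le g$, every affine subspace of codimension $c+1$ contains fewer than $2^{-c}M$ members of the list. The list of all $2^n$ vectors is balanced.

A balanced list also exists for $M=6(n+1)(g+1)2^g$. Draw its members independently and uniformly. By Chernoff's bound, a given subspace violates the condition with probability at most
$$\exp(-2^{-c-1}M/3)\le\exp(-(n+1)(g+1)).$$
There are at most $2^{(n+1)(g+1)}$ subspaces to consider, so with positive probability none violates it.

For a balanced list put $G=\operatorname{diag}(\Delta^e)_{e\in E}$. No affine hyperplane contains $E$. Hence $G\succ0$ forces each $\Delta_i$ to be nonzero and then positive. So $G$ is a criterion. Suppose that it is not conclusive for $g$ gains.

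*Step 1: passage to a field.* For every large $k$ there are an unstabilizable plant, a number $\lambda_k>0$ and a solution of $\mathbb Q_k(\lambda_k)$. Passing to a subsequence, we may assume that all these plants have the same dimensions.

Take a nonprincipal ultraproduct. It gives a real closed field $R$, a plant over $R$, an element $\lambda>0$ of $R$, and an $R$-linear functional $L$ on $R[\kappa]$ with $L(1)=1$. This functional is nonnegative on the quadratic module generated by the polynomials $\Delta^e-\lambda$, $e\in E$. So this module does not contain $-1$.

The first quoted result gives a formally real field $F$, of transcendence degree at most $g$ over $R$, in which $\Delta^e-\lambda\in S$ for all $e\in E$. Since $\lambda$ is a nonzero square, $\Delta^e\in S\setminus\{0\}$. Thus every $\Delta_i$ is nonzero in $F$, and $\langle\Delta^e\rangle_{e\in E}$ is not weakly isotropic.

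Unstabilizability is a first-order property. It therefore holds over $R$ and, by Tarski's principle, over every real closed extension of $R$. Hence
$$\text{no ordering of }F\text{ makes all of }\Delta_1,\dots,\Delta_n\text{ positive}.\tag{14}$$

*Step 2: choice of a valuation.* For a real valuation $v$ of $F$ with value group $\Gamma$, let
$$Z_v=\{e\in\mathbb F_2^n:\ v(\Delta^e)\in2\Gamma\},$$
and let $c(v)$ be the codimension of $Z_v$. The group $v(R^\times)$ is divisible. The quotient $\Gamma/v(R^\times)$ is thus torsion-free, and by Abhyankar's inequality its rational rank is at most $g$. It follows that $c(v)\le\dim_{\mathbb F_2}\Gamma/2\Gamma\le g$.

Consider the pairs $(v,W)$ such that

- $W$ is a coset of $Z_v$ that contains at least $2^{-c(v)}M$ members of $E$, and
- the residue form $\psi$ of these members is not weakly isotropic.

The trivial valuation gives such a pair. Choose a pair with $c(v)$ maximal, and apply the Bröcker–Prestel principle to $\psi$.

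Suppose that the second alternative holds. Compose $v$ with the resulting valuation of its residue field, and call the composite $v'$. Then $Z_{v'}\subsetneq Z_v$, and $W$ splits into $2^{c(v')-c(v)}$ cosets of $Z_{v'}$. One of them contains at least $2^{-c(v')}M$ members of $E$. Its residue form is a residue form of $\psi$, so it is not weakly isotropic. This contradicts maximality. Therefore $\psi$ is definite in some ordering.

*Step 3: the contradiction.* Lift that ordering to $F$, and write the sign of $\Delta^e$ as $(-1)^{\sigma\cdot e}$. Since $\psi$ is definite, $\sigma\cdot e$ is constant on the members of $E$ in $W$.

The functional $\sigma$ does not vanish on $Z_v$. Otherwise it would be induced by a character of $\Gamma/2\Gamma$, and the Baer–Krull theorem would give an ordering that violates (14). So at least $2^{-c(v)}M$ members of $E$ lie in an affine subspace of codimension $c(v)+1$. This is impossible for a balanced list. ■

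*Corollary 4.2:* (a) If $g\to\infty$ and $4g+4\le n\le2^{o(g)}$, then $N^\star(n,g)=2^{(1+o(1))g}$.

(b) For $g=g(n)$, the size $N^\star(n,g)$ is polynomially bounded in $n$ if and only if $g=O(\log n)$.

(c) For $g\ge n/4$, we have $2^{n/4-o(n)}\le N^\star(n,g)\le2^n$.

*Proof:* The upper bounds are Theorem 4.1. Since $N^\star(n,g)$ is nondecreasing in $g$, the lower bounds follow from Theorem 3.3 with $\min(g,\lfloor n/4\rfloor-1)$ gains. ■

### B. Auxiliary variables

The exponential cost disappears when auxiliary variables are allowed. A plant is stabilizable if and only if the equations
$$\xi_i^2\,\Delta_i(q(\cdot,\kappa))=1,\qquad i=1,\dots,n,\tag{15}$$
have a real solution $(\kappa,\xi)$. They form a diagonal non-strict PMI of size $2n$.

The relaxations of (15) are infeasible for all unstabilizable plants at an order that depends only on $n$ and $g$. Otherwise, Step 1 of the last proof would produce a formally real field in which (15) holds. Any ordering of that field would violate (14). The $\xi_i$ are not Lyapunov variables, and we make no such claim for the Lyapunov formulation.

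## V. CONCLUSION

The Hermite formulation of [6] decides SOF at order $n$ when there is one gain. With two gains it can fail at every order. We have determined the cost of repairing it by a criterion in the closed-loop coefficients alone: for $4g+4\le n\le2^{o(g)}$, the least size is $2^{(1+o(1))g}$. Neither a higher degree nor a higher relaxation order compensates for a smaller matrix, whereas $n$ auxiliary variables bring the size down to $2n$.

These results concern the rejection of unstabilizable plants in the worst case. They do not limit the ability of low-order relaxations to find stabilizing gains on typical instances. For an unrestricted number of gains, the exponent of $N^\star$ lies between $n/4-o(n)$ and $n$, and its value remains open. It would also be useful to have explicit bounds on the order in Theorem 4.1.
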